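\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=260mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dh}{\widehat{\Delta}}

\begin{document}
\title{Joint thresholding with unknown translations:\\ one measurement per sensor gives the mirror image, two give the support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Joint Thresholding decoder of Fawzi, To\v{s}i\'c and Frossard when each of $J$ sensors takes $M$ Gaussian measurements of an unknown translate of a positive $S$-sparse signal of dimension $N$. The known guarantee requires $M>35S\log N$. We determine what the decoder does below this level, for fixed $S\ge4$ and large $N$. If the differences between points of the support are distinct, as they are for most supports, then two measurements per sensor recover the support up to translation, although almost every sensor is misaligned. With one measurement per sensor, the decoder returns the mirror image of the support, under a mild geometric condition. If a difference is repeated, order $\log N$ measurements per sensor are necessary, however many sensors there are. For every aperiodic support we find the sharp threshold in $M$ and the exact exponent of the number of sensors required.
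\end{abstract}

\section{Introduction}

Distributed compressed sensing can trade measurements for sensors. When many sparse signals share a support, one Gaussian measurement of each is enough to find it \cite{Baron}. Fawzi, To\v{s}i\'c and Frossard \cite{FTF} considered supports that differ by unknown transformations. Their Joint Thresholding (JT) decoder maximizes a correlation score over the support and the transformations together. They prove that one measurement per sensor still suffices if the number of candidate transformation vectors is subexponential in the number $J$ of sensors. If each sensor has its own unknown translation, their guarantee requires more than $35S\log N$ measurements per sensor, enough to align the sensors individually. We ask whether JT can find the shape of the support when it cannot align the sensors.

Work on multi-reference alignment, where shifted copies of a signal are observed in additive noise, gives reasons for doubt. Joint maximization over a template and its transformations is in general inconsistent \cite{Devilliers}, and alignment can create structure from pure noise \cite{Balanov}. In high dimension, individual shifts can be estimated only above a signal-to-noise ratio of $2\log N$ \cite{Romanov}. A recent sharp analysis of joint maximization treats fixed dimension and vanishing noise \cite{Zheng}. None of these results identifies the maximizer when almost all estimated shifts are wrong.

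In this paper, we identify it for JT. The answer depends on whether the support is a \emph{Sidon set}, or Golomb ruler. For a Sidon support, $M=2$ suffices, whereas $M=1$ gives a specific wrong answer, the reflected support. For other supports there is a sharp threshold of order $\log N$, strictly below the threshold for alignment. Sidon sets are known in sparse multi-reference alignment as supports that can be recovered from second moments \cite{Ghosh,Bendory}. Their role here is different: they are the templates that best fit noise. This follows from the rate of convergence of Gaussian maxima found by Rootz\'en \cite{Rootzen}. Our main work is to separate the Sidon sets from one another, which requires the next terms of the expansion.

\section{Problem formulation}

Signals are indexed by $G=(\mathbb Z/n\mathbb Z)^d$, so that $N=n^d$, and the dictionary is the canonical basis. The reference signal $y\in\mathbb R^G$ has unit norm and a support $\Delta$ of size $S$, on which its entries are at least $\eta>0$. This is the form that the positivity and thresholding assumptions of \cite{FTF} take for this dictionary. Sensor $j$ observes
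\[
s_j=A_jy_j,\qquad y_j=y(\cdot-t_j^*),\qquad 1\le j\le J .
\]
The $M\times N$ matrices $A_j$ are independent with i.i.d.\ $\mathcal N(0,1/M)$ entries. The translations are unknown and arbitrary, with $t_1^*=0$. Throughout, $d$, $\eta$ and $S\geq4$ are fixed and $n\to\infty$. The positive constants $c,C$ may change from line to line, and logarithms are natural.

The letter $\Gamma$ always denotes a subset of $G$ of size $S$. We write $\Gamma\sim\Delta$ if $\Gamma$ is a translate of $\Delta$, and we set
\[
\lambda(\Gamma)=\max_{t\ne0}|\Gamma\cap(\Gamma+t)|,\qquad e_\Gamma=\frac{\mathbf 1_\Gamma}{\sqrt S},\qquad \kappa=y\cdot e_\Delta,\qquad u=\sqrt{2\log N}.
\]
The set $\Gamma$ is \emph{Sidon} if $\lambda(\Gamma)=1$ and \emph{aperiodic} if $\lambda(\Gamma)<S$. A uniformly random support is Sidon with probability $1-O(1/N)$. We have $\kappa\le1$, with equality when the coefficients are equal. Our question is when the estimate $\Dh$ of JT satisfies $\Dh\sim\Delta$.

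\section{Joint thresholding algorithm}

JT \cite{FTF} returns a maximizer $(\Dh,\widehat t_1,\dots,\widehat t_J)$ of
\[
\sum_{j=1}^J\ \sum_{i\in\Gamma+t_j}(A_j^{\mathrm T}s_j)(i)
\]
over $\Gamma$ and over the $N^{J-1}$ vectors of translations with $t_1=0$. The constraint $t_1=0$ only selects a translate of $\Gamma$. Hence $\Dh$ maximizes $\sum_jm_\Gamma(A_j^{\mathrm T}s_j)$, where
\[
m_\Gamma(x)=\max_{t\in G}\ x\cdot e_{\Gamma+t}.
\]
In this form the exact maximizer can be computed in time linear in $J$. Since $m_\Gamma$ is invariant under translations, we may assume that $y_j=y$ for all $j$.

Let $w$ be a standard Gaussian vector in $\mathbb R^G$, let $\chi_k$ be an independent chi variable with $k$ degrees of freedom, and put
\[
\xi_k=\chi_k\,y+w^\perp,\qquad w^\perp=w-(w\cdot y)y .
\]
Splitting the rows of $A_j$ along $y$ and its orthogonal complement shows that $MA_j^{\mathrm T}s_j=r_j\xi^{(j)}$, where the pairs $(r_j,\xi^{(j)})$ are independent copies of $(\chi_M,\xi_M)$. Thus $\Dh$ maximizes
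\begin{equation}\label{eq:L}
L(\Gamma)=\frac1{J\,\E\chi_M}\sum_{j=1}^Jr_j\,m_\Gamma(\xi^{(j)}).
\end{equation}
Weighting the density of $\chi_M$ by its argument gives the density of $\chi_{M+1}$. Therefore
\[
\E L(\Gamma)=F(\Gamma):=\E\, m_\Gamma(\xi_{M+1}).
\]
We split $F=W+g$ into the \emph{noise term} $W(\Gamma)=\E\, m_\Gamma(w)$ and the \emph{signal term} $g(\Gamma)$.

\section{Theoretical analysis}

We need two exponents. The first is $\theta(\lambda)=(S-\lambda)/(S+\lambda)$. The second is defined for $a\in[0,\infty]$ and $\rho\in(0,1]$. We set $I(0,\rho)=1$, $I(a,\rho)=0$ if $a\rho^2\ge1$, and otherwise
\begin{equation}\label{eq:I}
I(a,\rho)=1+\frac{(1-\rho^2)a^2}{x^2}-a\log\frac{ex^2}{a},\qquad x=\frac{\rho+\sqrt{\rho^2+4a(1-\rho^2)}}2 .
\end{equation}
In particular, $I(a,1)=1-a\log(e/a)$ for $a\le1$. Appendix B shows that $I$ is continuous, and strictly decreasing in each variable on the region $0<a\rho^2<1$.

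The first lemma shows that the noise term favours Sidon sets and barely distinguishes between them.

\begin{lem}[Noise term]\label{lem:noise}
Let $W_0$ be the expected maximum of $N$ independent standard normal variables. Uniformly in $\Gamma$,
\begin{equation}\label{eq:W1}
W_0-W(\Gamma)=N^{-\theta(\lambda(\Gamma))+o(1)}.
\end{equation}
If $\Gamma$ and $\Gamma'$ are both Sidon, then
\begin{equation}\label{eq:W2}
|W(\Gamma)-W(\Gamma')|\le\frac{C}{Nu^2}.
\end{equation}
\end{lem}
The proof is in Appendix A.

To describe the signal term, let $\rho_t=y\cdot e_{\Gamma+t}$, and let $\Lambda=\Delta-\Gamma$ be the set of $t$ with $\rho_t>0$. With $Z$ a standard normal variable, define
\[
h(\rho,x)=\frac{\E\,(\rho x+\sqrt{1-\rho^2}\,Z)_+^M}{\E Z_+^M},\qquad P_\Gamma(x)=\sum_{t\in\Lambda}\big(h(\rho_t,x)-1\big).
\]

\begin{lem}[Signal term]\label{lem:signal}
Suppose that $M/u^2\to a<\infty$. The following hold uniformly in $\Gamma$.
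\begin{enumerate}
\item If $\max_t\rho_t\le\rho$, then $\E|m_\Gamma(\xi_k)-m_\Gamma(w)|\le N^{-I(a,\rho)+o(1)}$ for $k\in\{M,M+1\}$. In particular, $|g(\Gamma)|$ obeys this bound.
\item If $a>0$, then $g(\Delta)\ge N^{-I(a,\kappa)-o(1)}$.
\item There is a positive measure $\nu$ on $[u/2,\infty)$, depending only on $N$ and of mass at least $c/(Nu)$, such that if $a=0$ and $\Gamma$ is Sidon, then
\[
g(\Gamma)=\int P_\Gamma\,d\nu+O(N^{-4/3}).
\]
\end{enumerate}
\end{lem}
The proof is in Appendix B.

We can now state the two main results.

\begin{thm}[One and two measurements]\label{thm:two}
There are $N_0$ and $C$, depending only on $d,S,\eta$, with the following property. If $\Delta$ is Sidon, $N\ge N_0$ and $J\ge CN^2\log^3N$, then with probability at least $1-1/N$:
\begin{enumerate}
\item If $M\ge2$, then $\Dh\sim\Delta$.
\item If $M=1$, then $\Dh$ has the same difference set as $\Delta$, but no translate of $\Dh$ contains three points of $\Delta$. If moreover $n$ is prime, or $\Delta$ lies in a cube of side less than $n/4$, then $\Dh\sim-\Delta$.
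\end{enumerate}
\end{thm}
The proof is in Appendix C.

The reflection has a short explanation. For $M=1$ and large $x$, the function $h(\rho,x)$ is essentially linear in $\rho$, and $\sum_t\rho_t$ is the same for every $\Gamma$. What remains of $P_\Gamma$ is $-|\Delta-\Gamma|$. The reflection beats the true support because the sumset $\Delta+\Delta$ is smaller than the difference set $\Delta-\Delta$.

For $2\le\lambda<S$, let $a^*\in(0,\kappa^{-2})$ be the solution of
\[
I(a^*,\kappa)=\frac{S-\lambda}{S+\lambda}.
\]
For $\lambda=1$, let $a^*=0$.

\begin{thm}[Phase diagram of JT]\label{thm:phase}
Let $\lambda(\Delta)=\lambda<S$. Suppose that $\kappa$ converges, use the same letter for its limit, and suppose that
\[
\frac M{2\log N}\to a\in[0,\infty],\qquad\frac{\log J}{\log N}\to\gamma\in[0,\infty].
\]
\begin{enumerate}
\item If $\gamma>2I(a,\kappa)$, and either $a>a^*$, or $\lambda=1$ and $M\ge2$, then $\PP(\Dh\sim\Delta)\to1$.
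\item If $\gamma<2I(a,\kappa)$ or $a<a^*$, then $\PP(\Dh\sim\Delta)\to0$.
\end{enumerate}
\end{thm}
The proof is in Appendix D.

Thus a bounded number of measurements per sensor can recover an aperiodic support if and only if it is Sidon, and the exponent $2$ in Theorem \ref{thm:two} cannot be lowered for recovery with bounded $M$. The following corollary compares recovery of the shape with the recovery rate $R$ of \cite{FTF}, which is the fraction of the $SJ$ nonzero positions that are correctly located.

\begin{cor}\label{cor}
\begin{enumerate}
\item Under the hypotheses of Theorem \ref{thm:phase}(1), $R\to1$ in probability if $a\kappa^2>1$, and $R\to0$ in probability if $a\kappa^2<1$.
\item If $M=o(\log N)$ and $J\ge N^2$, then $\Dh$ is Sidon with probability tending to one, whatever $\Delta$ is.
\item Let $M=1$, let $\Delta$ be Sidon, and let $J\ge N^{2+\varepsilon}$ for a fixed $\varepsilon>0$. If JT is run on $s_j|s_j|$ in place of $s_j$, then $\PP(\Dh\sim\Delta)\to1$.
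\end{enumerate}
\end{cor}
The proof is at the end of Appendix D.

For comparison, Corollary 4.1 of \cite{FTF} guarantees $R\ge1-\alpha$ when $M>C_0\alpha^{-2}\eta^{-2}\log N$, where $C_0\approx35.4$ and necessarily $\eta^{-2}\ge S$. Part 1 replaces this by the sharp threshold $2\kappa^{-2}\log N$. It also shows that, between $2a^*\log N$ and $2\kappa^{-2}\log N$, JT finds the exact shape while misplacing it at almost every sensor. Part 3 removes the reflection by reweighting the measurements.

\section{Examples}

Take $d=1$, $S=5$ and equal coefficients. For $\lambda\ge2$ the threshold equation becomes $a^*\log(e/a^*)=2\lambda/(S+\lambda)$. The table gives the number of measurements per sensor at which JT begins to recover the shape, given enough sensors. The values come from the theorems, not from simulations.
\begin{center}
\begin{tabular}{lcl}
$\Delta$ & $\lambda$ & threshold for $M$\\\hline
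$\{0,1,4,9,11\}$ & 1 & $2$\\
$\{0,1,4,9,10\}$ & 2 & $\approx0.46\log N$\\
$\{0,1,2,3,7\}$ & 3 & $\approx0.76\log N$\\
$\{0,1,2,3,4\}$ & 4 & $\approx1.13\log N$
\end{tabular}
\end{center}
In all four cases, alignment requires $2\log N$ measurements, and the guarantee of \cite{FTF} requires about $177\log N$. With $M=1$, the first support is decoded as a translate of $\{0,2,7,10,11\}$. With $M=\lfloor\log N\rfloor$, the first three supports are recovered from $N^{0.31}$ sensors, while no number of sensors recovers the fourth.

\section{Conclusion}

Below the alignment threshold, JT is governed by the additive structure of the support. Noise selects the Sidon sets, and the signal chooses among them: correctly for $M\ge2$, and with a reflection for $M=1$. These are limits of JT and not of the measurements, since exhaustive search recovers a noiseless signal from $S+1$ measurements. We have not treated redundant dictionaries, growing sparsity, the greedy variant in \cite{FTF}, or the boundaries of the phase diagram. We make no claim for $S\le3$, where our proof of \eqref{eq:W2} fails.

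\section*{Appendix A: Proof of Lemma \ref{lem:noise}}

In the appendices, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $p=p(v)=1-\Phi(v)$. A quantity is \emph{negligible} if it is $O(N^{-q})$ for every $q$. We use two classical inequalities. By Harris's inequality, increasing events of independent variables are positively correlated. By Slepian's inequality, the probability that jointly Gaussian standard normal variables all exceed $v$ is nondecreasing in their correlations, and so is the probability that they are all at most $v$.

\begin{enumerate}
\item \emph{Conditional probabilities.} Let $X_t=w\cdot e_{\Gamma+t}$, $E_t=\{X_t>v\}$ and $H_B=\bigcap_{t\in B}E_t^c$. Call $s\ne t$ adjacent if $\Gamma+s$ meets $\Gamma+t$. Each $t$ has at most $D=S(S-1)$ neighbours. Every $B$ contains at least $|B|/S^2$ pairwise nonadjacent points, so
\begin{equation}\label{eq:low}
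\PP(H_B)\le\Phi(v)^{|B|/S^2}.
\end{equation}
In particular, $\int_{-\infty}^{bu}\PP(H_B)\,dv$ is negligible for fixed $b<1$ and $|B|\ge N/2$.

Let $E=\bigcap_{t\in T}E_t$ with $T\cap B=\varnothing$, and let $B'$ be the set of points of $B$ adjacent to a point of $T$. Then
\begin{equation}\label{eq:BS}
\PP(E)-\sum_{s\in B'}\PP(E\cap E_s)\le\PP(E\mid H_B)\le\PP(E).
\end{equation}
This is the argument of Boppana and Spencer \cite{BS}. The upper bound is Harris's inequality. For the lower bound, note that $\PP(E\mid H_B)\ge\PP(E\cap H_{B'}\mid H_{B\setminus B'})$ and that $E$ is independent of $H_{B\setminus B'}$. Then apply the union bound and Harris's inequality.

\item \emph{Proof of \eqref{eq:W1}.} Write $\lambda=\lambda(\Gamma)$ and $\theta=\theta(\lambda)$. Let $p_2$ be the probability that two standard normal variables with correlation $\lambda/S$ both exceed $v$. For $s\ne t$ and $v>0$,
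\[
\PP(E_s\cap E_t)\le p_2\le e^{-(1+\theta)v^2/2},
\]
and $p_2=N^{-1-\theta+o(1)}$ for $v\in[u,u+1]$. Order $B$ and write $\PP(H_B)=\prod_{t\in B}(1-\pi_t)$, where $\pi_t$ is the probability of $E_t$ given that no earlier event occurs. By \eqref{eq:BS}, $p-Dp_2\le\pi_t\le p$, so
\begin{equation}\label{eq:first}
0\le\PP(H_B)-\Phi(v)^{|B|}\le DNp_2 .
\end{equation}
We have $W_0-W(\Gamma)=\int(\PP(H_G)-\Phi(v)^N)\,dv$. Using \eqref{eq:low} below $bu$ and \eqref{eq:first} above it, and letting $b\uparrow1$, gives the upper bound.

For the lower bound, choose $t_0\neq0$ with $|\Gamma\cap(\Gamma+t_0)|=\lambda$. The cycles of $t\mapsto t+t_0$ contain at least $N/3$ disjoint pairs $\{t,t+t_0\}$. Setting all other correlations to zero, Slepian's inequality gives
\[
\PP(H_G)\ge\Phi(v)^N\big(1+\tfrac N3(p_2-p^2)\big).
\]
On $[u,u+1]$ we have $\Phi(v)^N\to1$ and $p^2=o(p_2)$. Integrating over this interval proves \eqref{eq:W1}.

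\item \emph{Proof of \eqref{eq:W2}.} Let $\Gamma$ be Sidon and $v\ge u/2$. Every point now has exactly $D$ neighbours, each with correlation $1/S$. Let $p_3$ be the probability that three standard normal variables with pairwise correlation $1/S$ all exceed $v$. By Slepian's inequality, $p_3$ bounds $pp_2$ and the joint probability of any three distinct events $E_t$. Bounding the trivariate log-density by its tangent plane at $(v,v,v)$ gives
\begin{equation}\label{eq:p3}
p_3\le Cv^{-3}\exp\Big(-\frac{3v^2}{2(1+2/S)}\Big)\le Cv^{-3}e^{-v^2}\le \frac{Cp^2}v .
\end{equation}
The middle inequality uses $S\ge4$.

Order $G$. Split the predecessors of $t$ into its $k_t$ neighbours $B_1$ and the rest $B_0$. Bonferroni's inequalities and \eqref{eq:BS} give
\[
\PP(E_t\cap H_{B_1}\mid H_{B_0})=p-k_tp_2+O(p_3),\qquad \PP(H_{B_1}\mid H_{B_0})=1-k_tp+O(p_2).
\]
The ratio is $\pi_t=p-k_t(p_2-p^2)+O(p_3)$. Since $\sum_tk_t=DN/2$,
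\[
\log\PP(H_G)=N\log(1-p)+\frac{DN}2(p_2-p^2)+O(Np_3).
\]
The main terms are the same for all Sidon sets. Together with \eqref{eq:low} and \eqref{eq:p3}, this shows that the distribution functions of $m_\Gamma(w)$ and $m_{\Gamma'}(w)$ differ at $v$ by at most $CNp^2v^{-1}e^{-Np/S^2}$. Substitute $x=Np(v)$, for which $|dx/dv|\ge vx$. The integral over $v\ge u/2$ is at most
\[
\frac C{Nu^2}\int_0^\infty xe^{-x/S^2}\,dx .
\]
The integral over $v<u/2$ is negligible. \qed
\end{enumerate}

\section*{Appendix B: Proof of Lemma \ref{lem:signal}}

Here and below, uniform statements are proved by taking an arbitrary sequence of instances and passing to a subsequence on which the bounded parameters converge. Put $\delta=\eta/\sqrt S$. We have $|\Lambda|\le S^2$ and $\delta\le\rho_t\le\kappa$ for $t\in\Lambda$. If $\Gamma\not\sim\Delta$, then $\rho_t\le\kappa-\delta$ for all $t$.

\begin{enumerate}
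\item \emph{The exponent $I$.} Let $k\in\{M,M+1\}$ and $\sigma=\sqrt{1-\rho^2}$. By Stirling's formula, the density of $(\chi_k/u,Z/u)$ at $(x,z)$, $x>0$, is $N^{-Q(x,z)+o(1)}$, where
\[
Q(x,z)=x^2-a-a\log(x^2/a)+z^2
\]
and the logarithmic term is zero if $a=0$. We minimize this convex function subject to $\rho x+\sigma z\ge1$. The minimum is $0$ if $a\rho^2\ge1$. Otherwise, the minimizer lies on the boundary and satisfies $(x-a/x,z)=\mu(\rho,\sigma)$ with $\mu>0$. This gives $x^2-\rho x-a\sigma^2=0$ and $x^2+z^2=1+\sigma^2a^2/x^2$, so the minimum is \eqref{eq:I}. For $0<a\rho^2<1$, the envelope theorem gives
\[
\partial_aI=-\log(x^2/a)<0,\qquad\partial_\rho I=-2\mu a/x<0 .
\]
Continuity follows from \eqref{eq:I}. By Laplace's method and scaling, for fixed $b>0$,
\begin{equation}\label{eq:LD}
\PP\big(\rho\chi_k+\sigma Z\ge(b+o(1))u\big)=N^{-b^2I(a/b^2,\rho)+o(1)} .
\end{equation}

\item \emph{Parts 1 and 2.} For $\zeta\in\{\xi_k,w\}$, put $X_t(\zeta)=\zeta\cdot e_{\Gamma+t}$ and
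\[
V(\zeta)=\max_{t\in\Lambda}X_t(\zeta),\qquad U=\max_{t\notin\Lambda}X_t(\zeta).
\]
The variable $U$ is the same for both choices of $\zeta$, because $\xi_k=w$ outside $\Delta$. We have
\begin{equation}\label{eq:UV}
m_\Gamma(\zeta)=U+(V(\zeta)-U)_+ .
\end{equation}
For fixed $b<1$,
\[
\E(V(\zeta)-U)_+\le\sum_{t\in\Lambda}\E(X_t(\zeta)-bu)_++\E(bu-U)_+ ,
\]
and the last term is negligible by \eqref{eq:low}. The variable $X_t(\xi_k)$ has the law of $\rho_t\chi_k+\sqrt{1-\rho_t^2}Z$, and its $L^q$ norm is $O(u)$ for each fixed $q$. Apply H\"older's inequality and \eqref{eq:LD}, and let $q\to\infty$ and $b\uparrow1$. The resulting bound is $N^{-I(a,\rho)+o(1)}$ for $\zeta=\xi_k$. For $\zeta=w$ it is $N^{-1+o(1)}$. Since $I\le1$, part 1 follows.

For $\Gamma=\Delta$, the variables $X_0(\xi_{M+1})$ and $U$ are independent, and $\PP(U\le u)\to1$. Hence
\[
g(\Delta)\ge\PP\big(X_0(\xi_{M+1})\ge u+1\big)\,\PP(U\le u)-N^{-1+o(1)}.
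\]
Part 2 follows from \eqref{eq:LD}, because $I(a,\kappa)<1$ for $a>0$.

\item \emph{Part 3.} The law of $\xi=\xi_{M+1}$ has density $\ell(w\cdot y)$ with respect to the law of $w$, where $\ell(x)=x_+^M/\E Z_+^M$. Since $\|\ell(Z)\|_{100}\le C^M=N^{o(1)}$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\PP(\xi\in E)\le N^{o(1)}\,\PP(w\in E)^{0.99}\qquad\text{for every measurable }E.
\end{equation}
For $\zeta\in\{\xi,w\}$ we have $\E(V-U)_+=\int\PP(U\le v<V)\,dv$. Let $U'$ be the maximum of $X_s$ over those $s$ for which $\Gamma+s$ misses $\bigcup_{t\in\Lambda}(\Gamma+t)$. This union contains $\Delta$. So $U'$ is independent of $(X_t(\zeta))_{t\in\Lambda}$, and it omits only $O(1)$ indices. It follows that $\PP(U\le v<V)$ differs from $\sum_{t\in\Lambda}\PP(X_t(\zeta)>v)\,\PP(U'\le v)$ by at most a sum of $O(1)$ terms $\PP(X_s(\zeta)>v,\,X_t(\zeta)>v)$ with $s\ne t$. By \eqref{eq:first} and \eqref{eq:holder},
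\[
\Big|\PP(U\le v<V)-\sum_{t\in\Lambda}\PP(X_t(\zeta)>v)\,\Phi(v)^N\Big|\le N^{o(1)}\big(p_2^{0.99}+p^{0.99}(Np_2+p)\big).
\]
Since $\Gamma$ is Sidon and $S\geq4$, we have $p_2\le e^{-0.8v^2}$. At $v=0.97u$ this gives $p_2\le N^{-1.5}$, while $p\le N^{-0.94}$. The error therefore integrates to $O(N^{-4/3})$ over $v\ge0.97u$. Below $0.97u$, both terms on the left have negligible integrals. With $f(x)=\int_{-\infty}^x\Phi(v)^N\,dv$, we conclude that
\[
\E(V(\zeta)-U)_+=\sum_{t\in\Lambda}\E f(X_t(\zeta))+O(N^{-4/3}).
\]

Given $X_t(w)=x$, the variable $w\cdot y$ is $\mathcal N(\rho_tx,1-\rho_t^2)$. So $X_t(\xi)$ has density $h(\rho_t,x)\phi(x)$, and \eqref{eq:UV} gives
\[
g(\Gamma)=\int P_\Gamma f\phi\,dx+O(N^{-4/3}).
\]
The range $x<u/2$ contributes $O(f(u/2))$, which is negligible. Take $d\nu=f\phi\,dx$ on $[u/2,\infty)$. Let $b_N$ solve $Np(b_N)=1$, so that $b_N/u\to1$. Then $f\ge c/u$ on $[b_N+1/u,\infty)$ and $p(b_N+1/u)\ge c/N$. Hence $\nu$ has mass at least $c/(Nu)$. \qed
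\end{enumerate}

\section*{Appendix C: Proof of Theorem \ref{thm:two}}

Step 1 and Step 2 are stated for general $\Delta$, because they are used again in Appendix D.

\begin{enumerate}
\item \emph{Concentration.} The variable $\chi_M/\E\chi_M$ has bounded subgaussian norm. The variable $m_\Gamma(\xi_M)$ is at most $\chi_M+\max_t|w^\perp\cdot e_{\Gamma+t}|$ in absolute value, so its subgaussian norm is $O(K)$, where $K=\sqrt M+u$. Their product has subexponential norm $O(K)$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:conc}
\PP\Big(\max_\Gamma|L(\Gamma)-F(\Gamma)|\ge\tau\Big)\le2N^S\exp(-cJ\tau^2/K^2),\qquad0<\tau\le K .
\end{equation}

\item \emph{The case $M/u^2\to a>a^*$.} Let $\Delta$ be aperiodic. We claim that, uniformly over $\Gamma\not\sim\Delta$,
\begin{equation}\label{eq:gap}
F(\Delta)-F(\Gamma)\ge K\,N^{-I(a,\kappa)-o(1)} .
\end{equation}
Suppose first that $a\kappa^2\le1$, so that $K=N^{o(1)}$. By Lemma \ref{lem:signal}, $g(\Delta)-g(\Gamma)\ge N^{-I(a,\kappa)-o(1)}$, since $I(a,\kappa-\delta)>I(a,\kappa)$. By Lemma \ref{lem:noise}, $W(\Gamma)-W(\Delta)$ is at most $C/N$ if $\lambda(\Delta)=1$, and at most $N^{-\theta(\lambda(\Delta))+o(1)}$ otherwise. In both cases, $a>a^*$ makes this bound polynomially smaller than $N^{-I(a,\kappa)}$.

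Suppose next that $a\kappa^2>1$, allowing $a=\infty$. Then $F(\Delta)\ge\kappa\,\E\chi_{M+1}\ge\kappa\sqrt M$. Also $\E(U-u)_+=O(1)$ and $\E|\chi_{M+1}-\sqrt M|=O(1)$, so
\[
F(\Gamma)\le\max\{u,(\kappa-\delta)\sqrt M\}+O(1).
\]
The gap is at least $cK$, which proves \eqref{eq:gap}.

\item \emph{Reduction when $M=o(u^2)$.} Now $|g(\Gamma)|\le N^{-1+o(1)}$ for every $\Gamma$. By \eqref{eq:W1}, whatever $\Delta$ is,
\begin{equation}\label{eq:sidonwins}
F(\Gamma')-F(\Gamma)\ge N^{-\theta(2)-o(1)}\qquad\text{if $\Gamma'$ is Sidon and $\Gamma$ is not.}
\end{equation}
If both sets are Sidon, Lemma \ref{lem:signal}(3) and \eqref{eq:W2} show that
\begin{equation}\label{eq:pointwise}
P_{\Gamma'}-P_\Gamma\ge\tfrac12\ \text{ on }[u/2,\infty)\qquad\Longrightarrow\qquad F(\Gamma')-F(\Gamma)\ge\frac c{Nu}.
\end{equation}
In Steps 4 to 6, both $\Delta$ and $\Gamma$ are Sidon, and all estimates are uniform in $x\ge u/2$. Put $b_t=|\Delta\cap(\Gamma+t)|$. Each point of $\Delta$ lies in $S$ translates of $\Gamma$, and each pair of points lies in at most one. Hence
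\begin{equation}\label{eq:count}
|\Lambda|=S^2-\sum_{t\in\Lambda}(b_t-1),\qquad\sum_{t\in\Lambda}\binom{b_t}2\le\binom S2 .
\end{equation}
The inequality is an equality exactly when $\Gamma-\Gamma=\Delta-\Delta$.

\item \emph{One measurement.} Here $h(\rho_t,x)=\sqrt{2\pi}\,\rho_tx+o(1)$ for $t\in\Lambda$, and $\sum_t\rho_t=S\kappa$. Therefore
\[
P_\Gamma(x)=\sqrt{2\pi}\,S\kappa x-|\Lambda|+o(1).
\]
Since $b_t-1\le\binom{b_t}2$, \eqref{eq:count} gives $|\Lambda|\ge S(S+1)/2$. Equality holds exactly on the class $\mathcal M$ of Sidon sets $\Gamma$ with $\Gamma-\Gamma=\Delta-\Delta$ and $b_t\le2$ for all $t$. This class contains $-\Delta$, because the sums of unordered pairs of points of $\Delta$ are distinct. By \eqref{eq:sidonwins} and \eqref{eq:pointwise}, $F(-\Delta)$ exceeds the value of $F$ at every set outside $\mathcal M$ by at least $c/(Nu)$.

\item \emph{Two measurements.} Let $\Gamma\not\sim\Delta$. Here $h(\rho_t,x)=2(\rho_t^2x^2+1-\rho_t^2)+o(1)$, so
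\[
P_\Gamma(x)=2(x^2-1)\sum_t\rho_t^2+|\Lambda|+o(1),\qquad
\sum_t\rho_t^2=1+\frac1S\sum_{\substack{i\ne i'\\ i-i'\in\Gamma-\Gamma}}y(i)y(i').
\]
If $\Gamma-\Gamma\ne\Delta-\Delta$, then some difference of $\Delta$ is missing from $\Gamma-\Gamma$, and $P_\Delta-P_\Gamma\to\infty$. Otherwise $\sum_t\rho_t^2$ is the same for the two sets, and we compare the values of $|\Lambda|$. As $b_t\le S-1$, the equality case of \eqref{eq:count} gives
\[
\sum_{t\in\Lambda}(b_t-1)\ge\frac2{S-1}\sum_{t\in\Lambda}\binom{b_t}2=S .
\]
For $\Delta$ itself the sum on the left equals $S-1$. So $P_\Delta-P_\Gamma\ge1-o(1)$.

\item \emph{Three or more measurements.} Let $\Gamma\not\sim\Delta$, and write $\rho_t^*=y\cdot e_{\Delta+t}$. Jensen's and Minkowski's inequalities give
\[
(\rho x)^M\le h(\rho,x)\,\E Z_+^M\le(\rho x+\sqrt M)^M .
\]
Since $\sqrt M/x=o(1)$, we obtain
\begin{equation}\label{eq:three}
P_\Delta(x)-P_\Gamma(x)\ge\frac{x^M}{\E Z_+^M}\Big[\sum_t(\rho_t^*)^M-\sum_{t\in\Lambda}(\rho_t+o(1))^M\Big]-S^2 .
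\end{equation}
Along a subsequence, $M$ is constant or tends to infinity. If $M\to\infty$, the bracket is at least $\kappa^M-S^2(\kappa-\delta/2)^M\ge\kappa^M/2$. If $M$ is constant, expand
\[
S^{M/2}\sum_t\rho_t^M=\sum_{i_1,\dots,i_M\in\Delta}y(i_1)\cdots y(i_M)\,\big|\{t:\ i_1,\dots,i_M\in\Gamma+t\}\big| .
\]
The count is $S$ for constant tuples. For other tuples it is at most $1$, and it equals $1$ when $\Gamma$ is replaced by $\Delta$. Some triple of $\Delta$ lies in no translate of $\Gamma$. Otherwise, the unique translate through two given points of $\Delta$ would contain all of $\Delta$. As $M\ge3$, the bracket is at least $\delta^M-o(1)$. In both cases the right side of \eqref{eq:three} tends to infinity, because $\E Z_+^M\le M^{M/2}$.

\item \emph{The estimate $\Dh$.} For Sidon $\Delta$ and $M\ge2$, Steps 2, 3, 5 and 6 cover every limit of $M/u^2$. Hence
\[
F(\Delta)-F(\Gamma)\ge \frac{cK}{Nu^2}\qquad\text{for all $\Gamma\not\sim\Delta$, all $M\ge2$ and all $N\ge N_0$.}
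\]
For $M=1$, Step 4 gives the same gap between $-\Delta$ and the sets outside $\mathcal M$. Apply \eqref{eq:conc} with $\tau$ equal to a third of this gap. For $J\ge CN^2u^4\log N$ its right side is at most $1/N$. This proves part 1, and shows that $\Dh\in\mathcal M$ when $M=1$.

\item \emph{Identification of $\mathcal M$.} Let $\Gamma\in\mathcal M$. If $n$ is a large prime, Dirichlet's approximation theorem gives an invertible dilation that maps $\Delta$ into a cube of side less than $n/4$. Applying it to both sets, we may assume that $\Delta$ lies in such a cube. Translate both sets to contain $0$, and lift them to $\mathbb Z^d\cap(-n/4,n/4)^d$. Each difference of either lift lies in $(-n/2,n/2)^d$ and is congruent to a point of $(-n/4,n/4)^d$, so it equals that point. The lifts therefore have the same difference set. After applying an injective additive map $\mathbb Z^d\to\mathbb R$ and translating, we may regard $\Delta$ and $\Gamma$ as Sidon subsets of an interval $[0,l]$, both containing $0$ and $l$. They have the same distances and no three common points.

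We use the largest unexplained distance, as in the backtracking method of \cite{Skiena}. Let $\Gamma'=l-\Gamma$ and $B=\Delta\cap\Gamma'$, so that $0,l\in B$. Suppose that $B\ne\Delta$, and let $x$ be the largest distance in $\Delta$ that does not occur in $B$. It has an endpoint $q\in\Delta\setminus B$. By the Sidon property, neither $q$ nor $l-q$ is a distance in $B$. The larger of the two is at least $x$, so it equals $x$. Thus $q\in\{x,l-x\}$. In the same way there is $q'\in\Gamma'\setminus B$ with $q'\in\{x,l-x\}$. Since $q\ne q'$, we have $q=l-q'\in\Gamma$. Then $\Delta$ and $\Gamma$ share the three points $0,q,l$, a contradiction. Hence $\Gamma'=\Delta$, that is, $\Gamma\sim-\Delta$. \qed
\end{enumerate}

\section*{Appendix D: Proofs of Theorem \ref{thm:phase} and Corollary \ref{cor}}

Part 1 of Theorem \ref{thm:phase} follows from \eqref{eq:conc} and \eqref{eq:gap} if $a>a^*$. If $a=0$, $\lambda=1$ and $M\ge2$, it follows from Theorem \ref{thm:two}. We prove part 2 in two steps. Under either of its hypotheses, $I:=I(a,\kappa)$ is positive.

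\begin{enumerate}
\item \emph{Competitors.} Fix $k$. Put $\Gamma_0=\Delta$, and choose Sidon sets $\Gamma_1,\dots,\Gamma_k$ so that no two of these $k+1$ sets are translates. For large $n$, integer dilates of $\{1,2,4,\dots,2^{S-1}\}$ on a coordinate axis will do. We claim that
\begin{equation}\label{eq:mean}
u\sqrt J\,\big(F(\Delta)-F(\Gamma_i)\big)\le o(1),\qquad1\le i\le k .
\end{equation}
All signal terms are at most $N^{-I+o(1)}$ in absolute value. If $a<a^*$, then $\lambda\ge2$ and $I>\theta(\lambda)$, so the left side is negative by \eqref{eq:W1}. If $\gamma<2I$, Lemma \ref{lem:noise} gives $W(\Delta)-W(\Gamma_i)\le C/N$. The left side is then at most $N^{\gamma/2-I+o(1)}$.

\item \emph{Fluctuations.} With $b_N$ as in Appendix B, put
\[
Y_i=\frac{\chi_M}{\E\chi_M}\;u\big(m_{\Gamma_i}(\xi_M)-b_N\big),\qquad0\le i\le k .
\]
The $(k+1)N$ variables $w\cdot e_{\Gamma_i+t}$ have a dependency graph of bounded degree. Their correlations are at most $1-1/S$, because $\Delta$ is aperiodic and the sets $\Gamma_i+t$ are therefore distinct. We use the Poisson approximation of \cite{AGG}. It bounds the total variation distance between the indicators of a family of events and independent Poisson variables of the same means by a constant times
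\[
\sum_{E,E'\text{ adjacent or equal}}\PP(E)\PP(E')+\sum_{E,E'\text{ adjacent}}\PP(E\cap E').
\]
For exceedances of levels $b_N+x_i/u$ with fixed $x_i$, both sums tend to zero. Thus the variables $u(m_{\Gamma_i}(w)-b_N)$ converge jointly to independent standard Gumbel variables $G_i$. Their moments of each order are bounded, by the union bound for the upper tail and by \eqref{eq:low} for the lower tail.

The difference $m_{\Gamma_i}(\xi_M)-m_{\Gamma_i}(w)$ has $L^1$ norm at most $N^{-I+o(1)}$ by Lemma \ref{lem:signal}, and its $L^q$ norms are $O(u)$. By interpolation, $u$ times this difference tends to zero in every $L^q$. Along a subsequence, $\chi_M/\E\chi_M$ converges in law to a positive variable $\Theta$. Hence $Y$ converges, together with its moments, to $\Theta\,(G_0,\dots,G_k)$, with $\Theta$ independent of the $G_i$.

Pass to a further subsequence on which $J$ is constant or tends to infinity. For the independent copies $Y^{(j)}$ given by the sensors, let
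\[
T=J^{-1/2}\sum_{j=1}^J(Y^{(j)}-\E Y).
\]
Then $T$ converges in law to an exchangeable vector whose coordinates are almost surely distinct. This is immediate for constant $J$, and follows from Lyapunov's central limit theorem when $J\to\infty$. If $\Dh\sim\Delta$, then $L(\Delta)\ge L(\Gamma_i)$ for all $i$. By \eqref{eq:mean}, this implies $T_0\ge T_i-o(1)$ for all $i$. Therefore $\limsup\PP(\Dh\sim\Delta)\le1/(k+1)$, and $k$ is arbitrary. \qed
\end{enumerate}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) On the event $\Dh\sim\Delta$, the support assigned to sensor $j$ is a translate of $\Delta$ that maximizes $\xi^{(j)}\cdot e_{\Delta+t}$. The correct translate scores $\kappa\sqrt M+O_\PP(1)$. The other translates that meet $\Delta$ score at most $(\kappa-\delta)\sqrt M+O_\PP(1)$. The best translate disjoint from $\Delta$ scores $(1+o_\PP(1))u$. So, with probability tending to one, the maximizer is correct if $a\kappa^2>1$ and disjoint from $\Delta$ if $a\kappa^2<1$. Apply Markov's inequality to the fraction of exceptional sensors.

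(2) Combine \eqref{eq:conc} and \eqref{eq:sidonwins}, using $\theta(2)<1$.

(3) The weight $r_j/\E\chi_1$ in \eqref{eq:L} becomes $r_j^2$. Weighting the density of $\chi_1$ by the square of its argument gives the density of $\chi_3$. The mean score is therefore the function $F$ for $M=2$, which has gap $c/(Nu)$. For fixed $q\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|L(\Gamma)-F(\Gamma)\|_q\le C_qu/\sqrt J$. By Markov's inequality and a union bound, the probability of error is $O\big(N^S(u^2N^{-\varepsilon/2})^q\big)$. This tends to zero for $q>2S/\varepsilon$.
\end{proof}

\end{document}
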